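# A Sharp Threshold for the Collapse of Online EM in Changepoint Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The online Expectation-Maximization (EM) algorithm of Yıldırım, Singh and Doucet (2013) has been seen to converge to the true parameter in simulations. We show that no general almost sure guarantee of this kind is possible, even when the E-step is exact, the model is correct and a constant changepoint rate is the only unknown. We first prove that the estimate of this rate is an explicit likelihood ratio, in which the step size acts as a changepoint rate. We then take step sizes $n^{-a}$, $0<a<1$, and data on $p+1$ symbols whose probabilities are constant within segments, with a prior density bounded above and below near the prior mean. If an explicit Cramér exponent of the data exceeds $2/(4+p)$, then from every initial value, including the true one, the estimate tends to zero with positive probability. If the exponent is below $2/(4+p)$, the estimate almost surely stays away from zero. For Bernoulli data with a uniform prior, the transition occurs at changepoint rate $4/13$.

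## 1 Introduction

A changepoint model cuts a sequence $Y_1,Y_2,\ldots$ into independent segments at unobserved random times. The rate $\lambda$ of these times determines how readily the model declares a change, and it usually has to be learned from the data. Yıldırım, Singh and Doucet (2013), henceforth YSD, proposed an online EM algorithm that learns such parameters in one pass, together with a sequential Monte Carlo (SMC) implementation. They bounded the Monte Carlo variance of the E-step at a frozen parameter. They also reported convergence to near the true values in all their synthetic experiments, but left the limit points of the algorithm unanalysed.

Our main contribution is a limit on how far these findings can be strengthened. We remove the Monte Carlo error altogether and let $\lambda$ be the only unknown. The estimate can still *collapse*, that is, converge to zero, although changepoints keep occurring at a positive rate. Better variance bounds therefore cannot lead to a general almost sure consistency theorem. For categorical data we determine when collapse is possible, apart from one boundary case. The answer does not depend on the step-size exponent $a\in(0,1)$, the burn-in or the initial value.

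The convergence theory of online EM largely excludes this phenomenon by assumption. Cappé and Moulines (2009) treat independent observations under a stability condition. For hidden Markov models, Cappé (2011) identifies the candidate limits when the transition probabilities are bounded below, and Le Corff and Fort (2013) prove convergence of a block version under uniform mixing. Failures are known in other settings. Batch EM can be trapped by local maxima in Gaussian mixtures (Jin et al., 2016), and the two-armed bandit algorithm can be absorbed at the wrong boundary point (Lamberton et al., 2004).

The closest mathematical work concerns disordered systems. Derrida and Hilhorst (1983) predicted that a Cramér exponent governs the Lyapunov exponent of certain weakly coupled $2\times2$ random matrices, and Genovese et al. (2017) proved this for a large class of laws. Our setting has a continuous segment parameter, which changes the threshold, and a coupling that the algorithm chooses from the data. We borrow two techniques from pinning models: fractional moments with coarse graining (Derrida et al., 2009) and rare stretches (Giacomin and Toninelli, 2006). Our likelihood ratio identity has an elementary counterpart for mixture weights and independent data, namely the multiplicative update studied by Orseau et al. (2017). To our knowledge, the identity for changepoint models and the threshold are new.

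Section 2 describes the model. Section 3 presents the algorithm and the identity. Section 4 states the threshold, and Section 5 discusses its scope. The proofs are in the Appendix.

## 2 The changepoint model

A segment starts at time $1$. Independently at each time $k\ge2$, a new one starts with probability $\lambda^*\in(0,1)$. This is the model of YSD with one regime and a constant hazard. For an interval of integers $I$, let $m(I)>0$ be the likelihood of $(Y_k)_{k\in I}$ as a single segment. It does not depend on the rate.

Section 3 needs nothing more. Section 4 concerns the following *categorical model*. The alphabet has $p+1\ge2$ symbols, and $\Delta$ is the simplex of probability vectors on it. Each segment draws a vector from a known prior $\pi$ on $\Delta$, and its observations are i.i.d. from that vector. We write $Z_k$ for the vector in force at time $k$, $K$ for the support of $\pi$, and $\bar z$ for its mean.

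**Assumption (A).** All coordinates of $\bar z$ are positive. On a neighbourhood of $\bar z$ in $\Delta$, the prior has a density that is bounded above and bounded away from zero.

Every Dirichlet prior satisfies (A). Define

$$L(z;I)=\prod_{k\in I}\frac{z(Y_k)}{\bar z(Y_k)},\qquad B(I)=\int L(z;I)\,\pi(dz),\qquad V(I)=\max_{z\in K}L(z;I),$$

so that $m(I)=B(I)\prod_{k\in I}\bar z(Y_k)$.

**Example 1.** *The observations are Bernoulli, and the success probability of each segment is uniform on $[(1-\delta)/2,(1+\delta)/2]$, where $0<\delta\le1$. Here $p=1$ and $\operatorname{Cov}(Y_k,Y_{k+1})=(1-\lambda^*)\delta^2/12$. A running lag-one covariance therefore estimates $\lambda^*$ consistently.*

## 3 Online EM for the changepoint rate

### 3.1 The algorithm

Write $I^\circ=I\setminus\{\min I\}$. A set $A\subset I^\circ$ of changepoints cuts $I$ into $|A|+1$ *pieces*. For positive odds $o=(o_k)$, put

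$$W_I(A;o)=\prod_{k\in A}o_k\prod_{\text{pieces }I'}m(I'),\qquad \Xi_I(o)=\sum_{A\subset I^\circ}W_I(A;o),\qquad Q_I(A;o)=\frac{W_I(A;o)}{\Xi_I(o)}.$$

We write $\Xi_I(x)$ when all the odds equal $x$. If the rate at time $k$ is $\lambda_k$ and $o_k=\lambda_k/(1-\lambda_k)$, then $Q_n:=Q_{[1,n]}(\cdot\,;o)$ is the posterior law of the changepoints. The likelihood is

$$p_{\lambda_{2:n}}(Y_{1:n})=\Xi_{[1,n]}(o)\prod_{k=2}^n(1-\lambda_k).$$

Let the step sizes satisfy $\gamma_1=1$ and $0<\gamma_k<1$ for $k\ge2$, and set

$$w_{k,n}=\gamma_k\prod_{j=k+1}^n(1-\gamma_j),\qquad \Gamma_n=-\sum_{k=2}^n\log(1-\gamma_k).$$

The weights $w_{k,n}$ sum to one over $k\le n$, and $w_{1,n}=e^{-\Gamma_n}$. Unrolled, the exact online EM recursion (equations (9)–(10) of YSD, with the M-step of their Appendix A.2) is

$$S_n=w_{1,n}+\sum_{k=2}^n w_{k,n}\,Q_n(k\in A),\qquad 
\lambda_{n+1}=\begin{cases}\lambda_{\rm init},&n<n_b,\\ S_n,&n\ge n_b.\end{cases}\tag{1}$$

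Here $\lambda_{\rm init}\in(0,1)$ is the initial value and $n_b\ge2$ is the burn-in. By induction, every $\lambda_n$ lies in $(0,1)$.

### 3.2 The estimate as a likelihood ratio

**Theorem 1.** *For any segment likelihood $m>0$, any data and all $n\ge1$,*

$$S_n=e^{-\Gamma_n}\,\frac{\Xi_{[1,n]}(\bar o)}{\Xi_{[1,n]}(o)},\qquad 
\bar o_k=o_k\Big(1+\frac{\gamma_k}{(1-\gamma_k)S_{k-1}}\Big).\tag{2}$$

*For $k>n_b$ we have $\bar o_k=h_k/(1-h_k)$, where $h_k=\lambda_k+\gamma_k(1-\lambda_k)$.*

*Suppose instead that there is no burn-in and the statistic starts at $S_1=\lambda_2\in(0,1)$, so that the first term in (1) becomes $\lambda_2w_{1,n}$. Then*

$$\lambda_{n+1}=\lambda_2\,\frac{p_{h_{2:n}}(Y_{1:n})}{p_{\lambda_{2:n}}(Y_{1:n})}.$$

When $\lambda_k$ is far below $\gamma_k$, we have $h_k\approx\gamma_k$. The algorithm is then comparing a model whose changepoint rate is the *step size* with a model that has almost no changepoints.

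## 4 Theoretical results

We now work in the categorical model. Let $\ell$ be the length of the first true segment. For $s>0$ and $z\in K$, define

$$H(s,z)=\mathbb E\big[L(z;[1,\ell])^s\big]=\sum_{l\ge1}\lambda^*(1-\lambda^*)^{l-1}\int r_s(z,z')^l\,\pi(dz'),$$

where $r_s(z,z')=\sum_y z'(y)\,(z(y)/\bar z(y))^s$. The *Cramér exponent* of the data is

$$s^*=\sup\{s>0:\ H(s,z)\le1\text{ for all }z\in K\},\qquad \sup\emptyset=0 .$$

By Jensen's inequality, $H(s,\cdot)\le1$ on $K$ for every $s<s^*$.

**Theorem 2.** *Assume (A), and let $\gamma_n=n^{-a}$ with $0<a<1$. Run the exact algorithm (1) on data from the categorical model, with any $\lambda_{\rm init}\in(0,1)$ and $n_b\ge2$.*

*(i) If $s^*>2/(4+p)$, then with positive probability $\lambda_n\to0$ and*

$$\log\lambda_n\sim-\frac{n^{1-a}}{1-a}.$$

*If moreover $\lambda_{\rm init}\le n_b^{-a}$, this probability is at least $1-Cn_b^{-7}$, where $C$ depends only on $\pi,\lambda^*,a$.*

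*(ii) If $s^*<2/(4+p)$, there is $x_0>0$, depending only on $\pi$ and $\lambda^*$, such that $\liminf_n\lambda_n\ge x_0$ almost surely.*

The decay in (i) is the fastest possible on the logarithmic scale, since $S_n\ge e^{-\Gamma_n}$.

The following count explains the threshold, although it is not a proof. By Theorem 1, a very small estimate recovers if changepoints at rate $\gamma$ improve the fit. Allowing them costs about $\gamma$ in log-likelihood per observation. To isolate an atypical stretch, the model pays $\gamma^2$ for two changepoints, and $\gamma^{p/2}$ for learning $\bar z$ again over the next $1/\gamma$ observations. Stretches that repay this price occur at a rate of about $\gamma^{(2+p/2)s^*}$. They win when $(2+p/2)s^*<1$.

**Example 2.** *In Example 1, case (i) holds if*

$$\lambda^*>\frac{4\delta^2}{9+4\delta^2},$$

*and case (ii) holds under the reverse strict inequality (Appendix A.6). For the uniform prior on $[0,1]$ the critical rate is $4/13$. For success probabilities uniform on $[0.45,0.55]$, collapse is possible if the mean segment length is below $226$, and impossible if it is above $226$.*

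The protection in (ii) belongs to the exact algorithm. The SMC version of YSD (their Section 3.3) propagates $N$ particles exactly through one transition and computes $S_n$ from the result. It then draws $N$ new particles independently from the propagated law.

**Proposition 1.** *Under the hypotheses of Theorem 2, for every fixed $N$ and every value of $s^*$, the SMC estimate tends to zero with positive probability.*

## 5 Discussion

Online EM can fail in a correctly specified one-parameter problem that a sample covariance solves. The failure occurs with the step sizes $n^{-0.8}$ used by YSD, and it occurs with an exact E-step. An almost sure convergence theorem for the unmodified exact algorithm must therefore contain an assumption that excludes case (i).

Our results have limits. From a good initial value, the collapse probability in (i) may be extremely small, and we prove only that it is positive. Part (ii) rules out collapse but does not prove convergence to $\lambda^*$. Theorem 2 does not cover $s^*=2/(4+p)$, the step sizes $1/n$, or the Gaussian example of YSD. Theorem 1 does apply to Gaussian segments with one regime and a known prior.

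## A Appendix

### A.1 Proof of Theorem 1

Let $v_k=\gamma_ke^{\Gamma_k}$, so that $w_{k,n}=v_ke^{-\Gamma_n}$. Define

$$R_n=\sum_A\Big(1+\sum_{k\in A}v_k\Big)W_{[1,n]}(A;o).$$

Then $S_n=e^{-\Gamma_n}R_n/\Xi_{[1,n]}(o)$. Sorting the sets $A$ by their largest element gives

$$R_n=m([1,n])+\sum_{k=2}^n o_k\big(R_{k-1}+v_k\,\Xi_{[1,k-1]}(o)\big)\,m([k,n]).$$

Now $\Xi_{[1,k-1]}(o)=e^{-\Gamma_{k-1}}R_{k-1}/S_{k-1}$ and $v_ke^{-\Gamma_{k-1}}=\gamma_k/(1-\gamma_k)$. Hence

$$R_n=m([1,n])+\sum_{k=2}^n\bar o_kR_{k-1}\,m([k,n]).$$

The sequence $\Xi_{[1,n]}(\bar o)$ satisfies the same recursion, which proves (2). When $S_{k-1}=\lambda_k$, substitution gives $\bar o_k=h_k/(1-h_k)$.

For the last assertion, replace the leading $1$ in the definition of $R_n$ by $\lambda_2$. The same argument gives $R_n=\lambda_2\Xi_{[1,n]}(\bar o)$. It remains to use $1-h_k=(1-\gamma_k)(1-\lambda_k)$. ∎

### A.2 Preliminary estimates

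From now on we work in the categorical model and replace $m$ by $B$ in $W$ and $\Xi$. This changes neither $Q$ nor (2). Put $\mu=1-\lambda^*$ and $\nu=\mu/\lambda^*$. Let $\mathcal F_k$ be generated by the true changepoints, the $Z_j$ and the $Y_j$ up to time $k$. We write $\mathbb P_I,\mathbb E_I$ for conditioning on $\mathcal F_{\min I-1}$. Positive constants $c,C$ may change from line to line and never depend on $n$ or on the intervals.

Let $D(I)=\sum_{k\in I}(\mathbf e_{Y_k}-\bar z)$, where $\mathbf e_y$ is a unit vector. The empirical distribution on $I$ is $\hat z_I=\bar z+D(I)/|I|$.

**Lemma 1.** *For every interval $I$ and $t>0$,*

$$\mathbb P_I\big(|D(I)|>t\sqrt{|I|}\big)\le Ce^{-ct^2}.\tag{3}$$

*For all data,*

$$c|I|^{-p/2}\le B(I)\le V(I)\le\exp\big(C|D(I)|^2/|I|\big).\tag{4}$$

*Proof.* Set $Z_0=\bar z$. Both $\mathbf e_{Y_k}-\bar z$ and $Z_k-\bar z$ have conditional mean $\mu(Z_{k-1}-\bar z)$ given $\mathcal F_{k-1}$. So $\mathbf e_{Y_k}-\bar z+\nu(Z_k-Z_{k-1})$ is a bounded martingale difference. Its sum over $I$ differs from $D(I)$ by a bounded amount, and Azuma's inequality gives (3).

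For the upper bound in (4), $\log V(I)\le|I|\,\mathrm{KL}(\hat z_I\|\bar z)\le|I|\,\chi^2(\hat z_I,\bar z)$. For the lower bound, restrict the integral to the ball in $\Delta$ of radius $c|I|^{-1/2}$ about $\bar z$. By symmetry, the Lebesgue average of $\log(z(y)/\bar z(y))$ over this ball is at least $-C/|I|$ for each $y$. Apply (A) and Jensen's inequality. ∎

For $n\ge2$, call an interval $U$ with $|U|\le n$ *$n$-regular* if $|D(I)|\le C_1\sqrt{|I|\log n}$ for all intervals $I\subset U$. By (3), we can fix $C_1$ so that

$$\mathbb P_U(U\text{ is not $n$-regular})\le n^{-10}.\tag{5}$$

In particular, almost surely $[1,n]$ is $n$-regular for all large $n$.

**Lemma 2.** *Let $U$ be $n$-regular and let $o$ be any odds. Then $n^{-C}\le B(I)\le n^C$ for all $I\subset U$, and*

$$Q_U(A\cap I^\circ=A';o)\le n^C\,Q_I(A';o)\qquad\text{for all }A'\subset I^\circ.\tag{6}$$

*If $U$ is split into consecutive intervals $U_1,\ldots,U_j$, then*

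$$\Xi_U(o)\le n^{Cj}\prod_{i=1}^j\Xi_{U_i}(o)\prod_{i=2}^j(1+o_{\min U_i}).\tag{7}$$

*Proof.* The bounds on $B$ follow from (4). Cutting one piece in two therefore changes the product of the $B$'s by a factor between $n^{-C}$ and $n^C$. Make such cuts at the boundaries of the $U_i$, leaving the product of the odds unchanged. The sum over $A$ then factorizes, which gives (7). Cutting at the two ends of $I$, in both the numerator and the denominator of $Q_U$, gives (6). ∎

We also use a renewal equation. Fix $s$ and $z$, and let

$$f_l=\lambda^*\mu^{l-1}\int r_s(z,z')^l\pi(dz'),\qquad u_0=1,\qquad u_l=\lambda^*\,\mathbb E[L(z;[1,l])^s].$$

Conditioning on the end of the first segment gives

$$u_l=\sum_{j=1}^lf_ju_{l-j}\quad(l\ge1),\qquad\sum_{l\ge1}f_l=H(s,z).\tag{8}$$

### A.3 Proof of Theorem 2(i)

Fix $s$ with $2/(4+p)<s<\min(s^*,1/2,2/p)$, and set $\kappa=1/2-ps/4$. Then $0<\kappa<s<1-s$. We can therefore fix exponents

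$$0<a_1<a_2<a<b<1\qquad\text{with}\qquad sa_1>\kappa b.$$

**Lemma 3.** *$\mathbb E_I[L(z;I)^s]\le C$ for all $z\in K$ and all intervals $I$.*

*Proof.* Since $H(s,z)\le1$, (8) gives $u_l\le1$ for all $l$. Take $s_1\in(s,s^*)$. Finiteness of $H(s_1,z)$ and continuity in $z'$ give $\mu r_{s_1}(z,z')\le1$ for all $z'\in K$. By Jensen's inequality, $\mu r_s(z,z')\le\mu^{1-s/s_1}<1$.

Condition on the number $j$ of points of $I$ that belong to the segment in force just before $I$, whose parameter is some $z'\in K$. This gives

$$\mathbb E_I[L(z;I)^s]=\sum_{j=0}^{|I|}(\mu r_s(z,z'))^ju_{|I|-j}\le C.$$

If $\min I=1$, the expectation equals $u_{|I|}/\lambda^*\le1/\lambda^*$. ∎

**Lemma 4.** *There is $C_2$ such that, for all large $n$ and all intervals $U$ with $|U|\le n^b$,*

$$\mathbb P_U\big(U\text{ is $n$-regular and }\Xi_U(n^{-a_1})>n^{C_2}\big)\le n^{-10}.$$

*Proof.* Put $x=n^{-a_1}$ and $M=n^b$. Let $q$ be a power of two in $[\log^2n,2\log^2n]$, and let

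$$\tilde V(I)=V(I)\,\mathbf 1\{|D(I)|\le C_1\sqrt{|I|\log n}\}.$$

If $|I|\ge q$ and this indicator equals one, then $|\hat z_I-\bar z|\le C_1\sqrt{\log n/|I|}=o(1)$. In that case $\hat z_I\in K$ and $V(I)=L(\hat z_I;I)$. We need three facts.

*(a) $\mathbb E_I[\tilde V(I)^s]\le(\log n)^C$.*

If $|I|<q$, there are at most $q^p$ count vectors, and each determines a maximizer in $K$. If $|I|\ge q$, take a $|I|^{-1/2}$-net of the ball of radius $C_1\sqrt{\log n/|I|}$ about $\bar z$, with at most $(\log n)^C$ points. At the net point $z$ nearest to $\hat z_I$ we have $\log(V(I)/L(z;I))=|I|\,\mathrm{KL}(\hat z_I\|z)\le C$. In both cases, sum Lemma 3 over these deterministic points.

*(b) If $U$ is $n$-regular and $I\subset U$, then $B(I)\le(\log n)^C|I|^{-p/2}V(I)$.*

For $|I|<q$ this follows from $B\le V$. Otherwise Pinsker's inequality and (A) give

$$B(I)\le V(I)\int e^{-|I||z-\hat z_I|^2/2}\pi(dz)\le C|I|^{-p/2}V(I).$$

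*(c) Let $U$ be $n$-regular, let $I\subset U$ with $|I|\ge q$, and let $\tilde I\subset U$ be obtained by moving each end of $I$ by at most $|I|/q$. Then $V(I)\le CV(\tilde I)$.*

For an interval $E\subset U$ with $|E|\le|I|/q$,

$$|\log L(\hat z_I;E)|\le C|E|\,|\hat z_I-\bar z|^2+C|D(E)|\,|\hat z_I-\bar z|\le \frac{C\log n}{\sqrt q}\le C.$$

Hence $V(I)=L(\hat z_I;I)\le CL(\hat z_I;\tilde I)\le CV(\tilde I)$.

We now coarse grain. Consider a partition of $U$ into pieces $[t_{j-1},t_j)$, $1\le j\le J$. Let $\ell_j$ be the power of two with $\ell_j\le t_j-t_{j-1}<2\ell_j$. For $1\le j<J$, round $t_j$ down to a multiple $\tilde t_j$ of

$$g_j=\max\{1,\min(\ell_j,\ell_{j+1})/q\}.$$

Pieces shorter than $q$ do not move. The rounded pieces $\tilde I_j$ partition $U$ and have lengths in $[\ell_j/2,3\ell_j]$. Given $(\ell_j)$, there are at most $\prod_{j<J}3\ell_j/g_j$ rounded partitions, and each arises from at most $\prod_{j<J}g_j$ original ones. If $U$ is $n$-regular, (b) and (c) give

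$$\Xi_U(x)\le\sum_{J}\sum_{(\ell_j),(\tilde t_j)}\ \prod_{j<J}xg_j\ \prod_{j\le J}(\log n)^C\ell_j^{-p/2}\,\tilde V(\tilde I_j).$$

Raise this to the power $s$, use $(\sum y_i)^s\le\sum y_i^s$, and apply (a) to the pieces from right to left. Since $1-ps/2=2\kappa$,

$$\mathbb E_U\big[\Xi_U(x)^s;\ U\text{ $n$-regular}\big]\le\sum_J(\log n)^{CJ}\sum_{(\ell_j)}\ \prod_{j<J}x^sg_j^{s-1}\prod_{j\le J}\ell_j^{2\kappa}.$$

Because $\kappa\le1-s$ and $\ell_j,\ell_{j+1}\le M$,

$$g_j^{s-1}\le q\min(\ell_j,\ell_{j+1})^{-\kappa}\le q\Big(\frac{M}{\ell_j\ell_{j+1}}\Big)^{\kappa}.$$

The powers of the $\ell_j$ now cancel, apart from a factor $(\ell_1\ell_J)^\kappa\le M^{2\kappa}$. Each $\ell_j$ takes $O(\log n)$ values, so the expectation is at most

$$M^{2\kappa}\sum_{J\ge1}(\log n)^{CJ}(x^sM^\kappa)^{J-1}.$$

Here $x^sM^\kappa=n^{-(sa_1-\kappa b)}$ and $2\kappa b<1$, so this is at most $n$ for large $n$. Markov's inequality with $C_2=11/s$ completes the proof. ∎

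Let $\mathcal E(n_1)$ be the event that, for every $n>n_1$, the interval $(n_1,n]$ is $n$-regular and each of its subintervals $U$ with $|U|\le n^b$ has $\Xi_U(n^{-a_1})\le n^{C_2}$. By (5) and Lemma 4,

$$\mathbb P(\mathcal E(n_1)^c\mid\mathcal F_{n_1})\le Cn_1^{-7}.\tag{9}$$

**Lemma 5.** *Let $n_1$ be large and $n>n_1$. On $\mathcal E(n_1)$, if $\lambda_k\le k^{-a_2}$ for all $n_1<k\le n$, then*

$$\sum_{k=n_1+1}^nw_{k,n}Q_n(k\in A)\le Cn^{-a}\log n.$$

*Proof.* Since $(k+1)^a-k^a\le1$, the weights increase in $k$, so $w_{k,n}\le n^{-a}$. The indices $k\le n-\lfloor n^b\rfloor$ have total weight at most $\exp(-\lfloor n^b\rfloor n^{-a})$, which is negligible.

Under $Q_n$, condition on the first changepoint $\tau>n_1$; if there is none, there is nothing to bound. The later changepoints have law $Q_{[\tau,n]}$. Put $U=[\tau,n]\cap(n-\lfloor n^b\rfloor,n]$. On $U$ we have $e\,o_k\le n^{-a_1}$. By Lemma 2,

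$$\sum_A e^{|A\cap U^\circ|}Q_{[\tau,n]}(A;o)\le n^C\,\frac{\Xi_U(e\,o)}{\Xi_U(o)}\le n^C\,\frac{\Xi_U(n^{-a_1})}{B(U)}\le n^C.$$

By Jensen's inequality, the expected number of changepoints in $U$ is at most $C\log n$. ∎

*Proof of Theorem 2(i).*

**Step 1: a small initial value.** Suppose $\lambda_{\rm init}\le n_b^{-a}$ with $n_b$ large, and take $n_1=\lfloor n_b/2\rfloor$. Then $\lambda_k\le k^{-a_2}$ for $k\le n_b$. For $n\ge n_b$, the indices $k\le n_1$ have total weight at most $\exp(-n^{1-a}/2)$. On $\mathcal E(n_1)$, Lemma 5 and induction give

$$\lambda_{n+1}=S_n\le e^{-n^{1-a}/2}+Cn^{-a}\log n\le(n+1)^{-a_2}\qquad(n\ge n_b).$$

By (9), this has probability at least $1-Cn_b^{-7}$.

**Step 2: any initial value.** Now fix $\lambda_{\rm init}$ and $n_b$; constants in this step may depend on them. Fix a symbol $y$ and a large $n_1\ge n_b$. The event $Y_1=\cdots=Y_{n_1}=y$ has positive probability, and we work on it.

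The moments $\phi_l=\int z(y)^l\pi(dz)$ are log-convex in $l$. Therefore

$$\frac{\phi_l\phi_{l'}}{\phi_{l+l'}}\le\rho:=\frac{\phi_1^2}{\phi_2}<1\qquad(l,l'\ge1).$$

So for any $j\le n_1$, under $Q_{[1,j]}$ and given all the other changepoints, $k$ is a changepoint with probability at most $f(\lambda_k)$, where

$$f(t)=\frac{\rho t}{1-(1-\rho)t}.$$

Define $\bar S_1=1$ and $\bar S_n=(1-\gamma_n)\bar S_{n-1}+\gamma_nf(\lambda_n)$. Then $S_n\le\bar S_n$ for $n\le n_1$, and $\bar S_{n_b}<1$. There is $\rho'<1$ with $f(t)\le\rho't$ on $[0,\bar S_{n_b}]$. By induction, $\bar S_n\le(1-(1-\rho')\gamma_n)\bar S_{n-1}$ for $n_b<n\le n_1$. Hence

$$\lambda_{n_1+1}\le\bar S_{n_1}\le C\exp(-cn_1^{1-a})\le(n_1+1)^{-a_2}.$$

For $n>n_1$, condition under $Q_n$ on the start $\sigma$ of the piece containing $n_1$. The changepoints before $\sigma$ have law $Q_{[1,\sigma-1]}$, to which the bound $f(\lambda_k)$ applies. The point $\sigma$ itself has weight at most $n^{-a}$. So the indices $k\le n_1$ contribute to $S_n$ at most

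$$\bar S_{n_1}\prod_{j=n_1+1}^n(1-\gamma_j)+n^{-a}\le C\exp(-cn^{1-a})+n^{-a}.$$

On $\mathcal E(n_1)$, Lemma 5 and induction now give $\lambda_n\le n^{-a_2}$ for all $n>n_1$. By (9), this has positive probability.

**Step 3: the rate.** Suppose $\lambda_k\le k^{-a_2}$ for all large $k$. Theorem 1 gives $\bar o_k\le Ck^{-a_2}$ for large $k$. By (5), Lemma 4 and the Borel–Cantelli lemma, almost surely the following hold for all large $n'$:

- the interval $[1,n']$ is $n'$-regular;
- every interval $U\subset(n'/2,n']$ with $|U|\le(n')^b$ has $\Xi_U(\bar o)\le(n')^{C_2}$.

Use the ranges $(n'/2,n']$ with $n'=\lfloor n/2^i\rfloor$ to split $[1,n]$ into a bounded initial interval and $O(n^{1-b})$ such intervals $U$. Then (7) gives $\log\Xi_{[1,n]}(\bar o)\le O(n^{1-b}\log n)$. Also $\Xi_{[1,n]}(o)\ge B([1,n])\ge cn^{-p/2}$. By (2),

$$-\Gamma_n\le\log S_n\le-\Gamma_n+O(n^{1-b}\log n).$$

Since $b>a$ and $\Gamma_n\sim n^{1-a}/(1-a)$, the proof is complete. ∎

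### A.4 Proof of Theorem 2(ii)

Fix $s<2/(4+p)$ and $z\in K$ with $H(s,z)>1$. Choose $\varepsilon\in(0,1/2)$ and $\beta,\beta'$ such that

$$\theta:=2+(1+\varepsilon)p/2+\varepsilon\qquad\text{satisfies}\qquad s\theta<\beta<\beta'<1.$$

Call an interval $E$ an *$x$-window* if $B(E)\ge x^{-\theta}$. Below, $x_0$ is a small power of two that depends only on $\pi$, $\lambda^*$ and these choices.

**Lemma 6.** *If $x\le x_0$ and $|I|\ge x^{-\beta}$, then with probability at least $1-\exp(-|I|x^\beta/4)$ the interval $I$ contains at least $|I|x^\beta$ disjoint $x$-windows.*

*Proof.* Since $H(s,z)>1$, we have $\sum_lf_lt^l>1$ for some $t<1$. By (8), $\sum_lu_lt^l=\infty$. So for some $\eta>0$, we have $\mathbb E[L(z;[1,l])^s]\ge e^{2\eta l}$ for infinitely many $l$.

The variable $L(z;[1,l])$ takes at most $(l+1)^p$ values. We can therefore fix $l$ and a value $v$ such that

$$\lambda^*\,\mathbb P\big(L(z;[1,l])=v\big)\,B_0^s>1,\qquad B_0:=ve^{-\eta l}.$$

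In particular $B_0>1$. Given any past, the next $l$ observations begin with a true changepoint and have $L(z;\cdot)=v$ with probability at least $B_0^{-s}$. So an interval $E$ of length $jl$ has $L(z;E)=v^j$ with $\mathbb P_E$-probability at least $B_0^{-sj}$.

The set $\{z':z'(y)\ge e^{-\eta}z(y)\text{ for all }y\}$ is a neighbourhood of $z$ in $\Delta$, so it has prior mass $c_0>0$. Thus $L(z;E)=v^j$ implies $B(E)\ge c_0B_0^j$. Take the least $j$ with $c_0B_0^j\ge x^{-\theta}$. Then $jl=O(\log(1/x))$, and $E$ is an $x$-window with conditional probability at least $cx^{s\theta}$.

Divide $I$ into consecutive intervals of length $jl$, discarding the remainder. The number of windows among them dominates a binomial variable with mean at least

$$\frac{c|I|x^{s\theta}}{\log(1/x)}\ge2|I|x^\beta.$$

Chernoff's bound completes the proof. ∎

**Lemma 7.** *Almost surely, for all large $n$, the following hold for every interval $I\subset[1,n]$ with $|I|\ge n^a/2$ and every power of two $x\in[n^{-a}/64,x_0]$.*

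*(a) $\Xi_I(x)\ge\exp(|I|x^\beta/2)$.*

*(b) For all odds $o$ with $o_k\ge x$ on $I$, we have $Q_{[1,n]}(|A\cap I|\ge|I|x^{\beta'};o)\ge1/2$.*

*Proof.* Put $\omega=\lceil|I|x^\beta/2\rceil$ and $J=\lceil|I|x^{\beta'}\rceil$. Uniformly over the stated range, $|I|x^{\beta'}\ge cn^{a(1-\beta')}$. So for large $n$ and small $x_0$,

$$J\le4\omega x^{\beta'-\beta}\le\varepsilon\omega.$$

For $A\subset I^\circ$, let $\Pi(A)$ be the product of $B$ over the pieces of $A$. By (3) and (4), there is $c_1\in(0,1]$ with $\mathbb E_E[B(E)^{c_1}]\le2$ for every interval $E$. Hence

$$\mathbb E\sum_{|A|<J}\Pi(A)^{c_1}\le(2e|I|/J)^J.$$

By Markov's inequality, with probability at least $1-n^{-10}$,

$$\sum_{|A|<J}\Pi(A)\le n^C\exp\big(CJ\log(1/x)\big)\le n^Ce^{\omega/2},\tag{10}$$

where the last step holds for small $x_0$. There are $O(n^2\log n)$ pairs $(I,x)$. By the Borel–Cantelli lemma, almost surely for all large $n$, both (10) and the conclusion of Lemma 6 hold for all these pairs, and $[1,n]$ is $n$-regular. The rest of the argument is deterministic.

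Let $|A|<J$. At least $\omega$ of the windows contain no point of $A$. Obtain $A'$ from $A$ by adding at most $2\omega$ changepoints, so that $\omega$ of these windows become pieces. There are at most $\omega+J\le(1+\varepsilon)\omega$ other pieces.

Put $T=|I|/\omega\in[1,2x^{-\beta}]$. Apply the lower bound in (4) to the other pieces, with $\log t\le\log T+t/T$ for their lengths $t$. The product of their $B$'s is at least

$$(cT^{-p/2})^{(1+\varepsilon)\omega}e^{-p\omega/2}\ge x^{(1+\varepsilon)\omega p/2},$$

because $\beta<1$ and $x_0$ is small. Consequently

$$W_I(A';o)\ge x^{2\omega}\,x^{-\theta\omega}\,x^{(1+\varepsilon)\omega p/2}\prod_{k\in A}o_k=x^{-\varepsilon\omega}\prod_{k\in A}o_k\ge e^{\omega}\prod_{k\in A}o_k.$$

Taking $A=\emptyset$ and constant odds $x$ proves (a). In general,

$$Q_I(A;o)\le\frac{W_I(A;o)}{W_I(A';o)}\le e^{-\omega}\Pi(A).$$

By (10) and (6), $Q_{[1,n]}(|A\cap I^\circ|<J;o)\le n^Ce^{-\omega/2}$. This is below $1/2$ for large $n$, which proves (b). ∎

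*Proof of Theorem 2(ii).* Reduce $x_0$ so that $x^{\beta'}\ge32x$ for all $x\le x_0$. Define blocks by

$$T_1=1,\qquad m_i=\lceil T_i^a\rceil,\qquad T_{i+1}=T_i+m_i,\qquad I_i=(T_i,T_{i+1}].$$

Then $i=O(T_i^{1-a})$. Since $e^{-2}>1/8$, for large $i$ we have

$$w_{k,n}\ge\frac1{8m_i}\qquad\text{whenever }T_i<k\le n\le T_{i+2}.\tag{11}$$

We work on the almost sure event where Lemma 7 holds and $[1,n]$ is eventually $n$-regular.

**Step 1: for infinitely many $i$, we have $\lambda_k\ge1/(16m_i)$ throughout $I_i$.** Suppose not. Then for every large $i$ there is $n_i\in[T_i,T_{i+1})$ with $S_{n_i}<1/(16m_i)$.

By (11), the expected number of changepoints in $(n_{i-1},n_i]$ under $Q_{n_i}$ is below $1/2$. So sets $A$ with no point there carry at least half of $\Xi_{[1,n_i]}(o)$. Extending the last piece of such a set from $n_{i-1}$ to $n_i$ multiplies its weight by at most $n_i^C$, by Lemma 2. Therefore

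$$\Xi_{[1,n_i]}(o)\le2n_i^C\,\Xi_{[1,n_{i-1}]}(o),\qquad\text{and so}\qquad\log\Xi_{[1,n_i]}(o)\le O(n_i^{1-a}\log n_i).$$

On the other hand, Theorem 1 gives $\bar o_k\ge\gamma_k$ for $k>n_b$. Let $x$ be the power of two in $(n^{-a}/2,n^{-a}]$, and let $I=(\lfloor n/2\rfloor,n]$. By (4) and Lemma 7(a),

$$\Xi_{[1,n]}(\bar o)\ge B([1,\lfloor n/2\rfloor])\,x\,\Xi_I(x)\ge n^{-C}\exp(cn^{1-a\beta}).$$

Identity (2) now gives

$$\log S_{n_i}\ge cn_i^{1-a\beta}-O(n_i^{1-a}\log n_i)\to\infty.$$

This contradicts $S_n\le1$.

**Step 2: doubling.** Let $i$ be large. Suppose $\lambda_k\ge x$ throughout $I_i$, where $x\in[1/(32m_i),x_0]$ is a power of two. For $T_{i+1}\le n<T_{i+2}$, Lemma 7(b) applies to $I_i$. Together with (11), it gives

$$\lambda_{n+1}=S_n\ge\frac1{8m_i}\cdot\frac12\cdot m_ix^{\beta'}\ge2x.$$

So $\lambda_k\ge2x$ throughout $I_{i+1}$. Start from a late block given by Step 1 and iterate, replacing $x$ by $\min(2x,x_0)$ each time. After finitely many blocks, $\lambda_k\ge x_0$ forever. ∎

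### A.5 Proof of Proposition 1

Given the data, consider the trajectory on which no resampled particle ever has a changepoint after time $1$. At time $n$, the propagated law then has two atoms. The continuing segment has mass $1-\lambda_n$ and statistic $e^{-\Gamma_n}$. The new segment has mass $\lambda_n$ and statistic $e^{-\Gamma_n}+\gamma_n$. Hence

$$S_n=e^{-\Gamma_n}+\gamma_n\frac{\lambda_n\bar z(Y_n)}{\lambda_n\bar z(Y_n)+(1-\lambda_n)G_n}<1,\qquad G_n=\frac{m([1,n])}{m([1,n-1])}.$$

By (3), $\hat z_{[1,n]}\to\bar z$ almost surely. The single-segment posterior of $Z$ therefore concentrates at $\bar z\in K$, and $G_n/\bar z(Y_n)\to1$. Eventually $\lambda_{n+1}\le e^{-\Gamma_n}+2\gamma_n\lambda_n$, so $\sum_n\lambda_n<\infty$. Given the data, this trajectory has probability $\prod_{n\ge2}(1-\lambda_n)^N>0$. ∎

### A.6 Verification of Example 2

Here the threshold is $2/(4+p)=2/5$. We must show that $s^*>2/5$ if $\nu\delta^2<9/4$, and that $s^*<2/5$ if $\nu\delta^2>9/4$.

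Let $0<s<1$. By symmetry, it suffices to consider $z$ with success probability $(1+t)/2$, $0<t\le\delta$. Put

$$\varphi=1-\tfrac12\big[(1+t)^s+(1-t)^s\big],\qquad\psi=\tfrac12\big[(1+t)^s-(1-t)^s\big],\qquad w=\nu\delta\psi.$$

Under the prior, $r_s=1-\varphi+\delta\psi\zeta$ with $\zeta$ uniform on $[-1,1]$. If $w\ge1+\nu\varphi$, then $H=\infty$. Otherwise, summing the geometric series gives

$$\mu H+\lambda^*=\mathbb E\,\frac1{1+\nu\varphi-w\zeta}=\frac1w\operatorname{artanh}\frac{w}{1+\nu\varphi}.$$

In both cases,

$$H(s,z)\le1\iff w\coth w-1\le\nu\varphi.\tag{12}$$

As $t\to0$, we have $\psi\sim st$, $\varphi\sim s(1-s)t^2/2$ and $w\coth w-1\sim w^2/3$. So (12) can hold for all $t$ only if

$$\nu\delta^2\le\frac{3(1-s)}{2s}.\tag{13}$$

The right side equals $9/4$ at $s=2/5$. Hence $\nu\delta^2>9/4$ implies $s^*<2/5$.

Now let $\nu\delta^2<9/4$. Since $2^{-3/5}<2/3$, we can choose $s$ slightly above $2/5$ that satisfies both (13) and $2^{s-1}\le s/(1-s)$. As $w\coth w-1\le w^2/3$, condition (12) will follow from

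$$\psi^2\le\frac{2s}{1-s}\,\varphi\qquad(0\le t\le1).\tag{14}$$

Write $t=\tanh\tau$ and differentiate in $\tau$:

$$\psi'=\frac{s\cosh((1-s)\tau)}{\cosh^{1+s}\tau},\qquad\varphi'=\psi'\tanh((1-s)\tau).$$

Both sides of (14) vanish at $\tau=0$, so it suffices to show that

$$F(\tau):=\frac s{1-s}\tanh((1-s)\tau)-\psi\ge0.$$

We have $F(0)=0$ and $F(\infty)=s/(1-s)-2^{s-1}\ge0$. The derivative $F'$ has the sign of

$$k(\tau)=(1+s)\log\cosh\tau-3\log\cosh((1-s)\tau).$$

The ratio $\tanh((1-s)\tau)/\tanh\tau$ is increasing, so $k'$ changes sign at most once, from positive to negative. Since $k(0)=0$, the same is true of $k$. The infimum of $F$ is therefore reached at $0$ or at $\infty$, and $F\ge0$. This proves (14), so $s^*\ge s>2/5$. ∎
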